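# HOW ACCURATE IS ABCS? THE WORST-CASE ERROR EXPONENT OF APPROXIMATE BAYESIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate Bayesian compressed sensing (ABCS) imposes a semi-Gaussian prior through Kalman updates driven by the signs of the current estimate. We ask whether it shares the logarithmic error bound of the Dantzig selector, against which it was first tested. It does not. For a signal with one nonzero entry, $m$ measurements in standard Gaussian noise, and a sensing matrix of polynomial size and coherence $\mu$, the worst-case squared error of optimally tuned ABCS is $m^{\theta(\mu)+o(1)}$. The exponent is given by an extremal problem for positive definite functions. It lies between 0.295 and 0.348 for small $\mu>0$ and tends to 1 as $\mu\to1$. The upper bound extends to every sparseness degree under the restricted isometry property.

## 1. INTRODUCTION

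A central fact of compressed sensing is that an unknown support costs only a logarithmic factor in accuracy. If an $m\times n$ matrix has the restricted isometry property (RIP) and the noise is standard Gaussian, the Dantzig selector [1] and the LASSO [2] estimate an $s$-sparse signal with squared error $\mathcal O(s\log n)$. Almost all of the noise energy, which is about $m$, is removed.

Pseudo-measurement methods replace the convex program by a Kalman filter that repeatedly observes a linearized $l_1$ norm to be small. They include ABCS [3], the CSKF [4, 5] and the nullspace Kalman filter [6]. In the simulations of [3], ABCS was considerably more accurate than the Dantzig selector.

Little has been proved about this accuracy. The analyses in [3, 5] compare an approximate posterior with the exact one. The error bound quoted in [3] is of order $m$ and comes from a theorem about the $l_1$ minimizer. The bounds in [7] concern a different filter, which calls a convex solver. To our knowledge, the question of whether the sign recursion obeys the bound of [1] has not been raised.

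We show that for strong signals ABCS follows the gradient flow of a one-homogeneous convex function. Bungert et al. [8] give conditions under which such flows coincide with variational regularization; here we measure how much worse they can be. Our lower bound prescribes a slow trajectory and builds a dictionary from it, an idea used for matching pursuit in [9, 10]. Describing trajectories by linear inequalities on their Gram matrix is familiar from performance estimation [11].

This work determines the worst-case error exponent of ABCS. We prove a recovery guarantee that is sublinear in $m$, together with a matching lower bound that no choice of prior variance or iteration count avoids.

## 2. THE ESTIMATION ERROR OF ABCS

### 2.1. The Recursion

Let $y=H\beta^*+\zeta$, where $H\in\mathbb R^{m\times n}$ has unit columns. The coherence of $H$ is the largest absolute inner product between distinct columns, and $\delta_k$ is its RIP constant of order $k$. Unmarked norms are Euclidean or Hilbert norms.

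Take unit noise covariance, initial mean $0$ and initial covariance $pI$. In information form [3, Section 2.4], ABCS with prior variance $\sigma^2$ and $d$ iterations is

$$\beta_k=(A+M_k)^{-1}H^Ty,\qquad M_{k+1}=M_k+\eta\hat H_k^T\hat H_k,\qquad \hat H_k=\operatorname{sign}(\beta_k)^T. \tag{1}$$

Here $A=H^TH+p^{-1}I$, $M_0=0$ and $\eta=1/(d\sigma^2)$. The output is $\beta_d$. Any convention $\operatorname{sign}(0)\in\{-1,0,1\}$ is allowed. The report [3] prescribes $p\to\infty$ and recommends many small updates.

### 2.2. An Extremal Problem

**Definition 1** *Let $\kappa\ge1$. A number $a\ge0$ is $\kappa$-admissible if there is a Lipschitz function $\psi:[0,\infty)\to\mathbb R$ with*

$$\psi(0)=0,\qquad\psi(1)=1,\qquad -a\le\psi'\le\kappa a, \tag{2}$$

*such that $\phi(x)=e^{ax}\psi(e^x)$ is even and positive definite. Let $\alpha(\kappa)$ be the infimum of such $a$, and put*

$$\theta(\mu)=\Big[1+\alpha\Big(\frac{1+\mu}{1-\mu}\Big)\Big]^{-1},\qquad 0\le\mu<1 .$$

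Such a function describes a self-similar spiral in Hilbert space, with $\langle u(\tau),u(t)\rangle=t^{-2a}\psi(\tau/t)$ and $\|u(t)\|=t^{-a}$.

### 2.3. Main Results

**Theorem 1 (Recovery Guarantee)** *Let $\beta^*\ne0$ be $s$-sparse, and assume one of the following.*

*(i) $s=1$, the coherence is at most $\mu<1$, and $\theta(\mu)<\vartheta<1$.*

*(ii) $\theta(0)<\vartheta<1$, and $\delta_{2s}$ is below a positive constant depending only on $\vartheta$.*

*Suppose that $\|H^T\zeta\|_\infty<\lambda$, $\|\zeta\|<E$ and $E^2\ge s\lambda^2$. Set $T=(E^2/(s\lambda^2))^{\vartheta/2}$ and $\sigma^2=\|\beta^*\|_1/(\lambda T)$. Then for every sufficiently large finite $p$,*

$$\limsup_{d\to\infty}\|\beta_d-\beta^*\|^2\le C\,(s\lambda^2)^{1-\vartheta}E^{2\vartheta}, \tag{3}$$

*where $C$ depends only on $\vartheta$ and, in case (i), on $\mu$.*

For standard Gaussian noise and $s\log n\le m$, the bound (3) is $\mathcal O((s\log n)^{1-\vartheta}m^\vartheta)$ with high probability. Neither threshold on $\vartheta$ can be lowered.

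**Theorem 2 (Lower Bound)** *Let $0<\mu<1$, $\vartheta<\theta(\mu)$ and $\zeta\sim\mathcal N(0,I_m)$. For every large $m$ there are an invertible $m\times m$ matrix $H$ of coherence $\mu$ and a 1-sparse $\beta^*$ such that, with probability tending to one,*

$$\|\beta_d-\beta^*\|^2\ge m^\vartheta \tag{4}$$

*simultaneously for all $d\ge1$, $\sigma>0$ and $p\in[\|\beta^*\|_1^2,\infty]$.*

*For each fixed integer $K\ge2$ there are also $m\times m^K$ examples of coherence $\mu$. In these, (4) holds for all $\sigma$, all finite $p\ge\|\beta^*\|_1^2$ and all limit points of $\beta_d$ as $d\to\infty$.*

**Theorem 3 (Size of the Exponent)** *The function $\theta$ is nondecreasing, and $0.295<\theta(\mu)<1$. For $\mu\le0.003$ we have $\theta(\mu)<0.348$. As $\mu\to1$, the gap $1-\theta(\mu)$ is of order $1/\log^2(1-\mu)$.*

Appendices A, B and C contain the proofs.

### 2.4. Discussion

Coherence $\mu$ implies $\delta_k\le(k-1)\mu$. Hence the RIP of any fixed order, with any fixed positive constant, permits a squared error of $m^{0.295}$ on a signal with a single nonzero entry.

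The same instances are easy for the Dantzig selector. Let $\beta^*$ be supported at $i$ and use the threshold $\lambda=2\sqrt{\log n}$. With high probability the error $h$ satisfies

$$\sum_{j\ne i}|h_j|\le|h_i|\le2\lambda+\mu\sum_{j\ne i}|h_j|,$$

so $\|h\|^2\le64(1-\mu)^{-2}\log n$.

Informally, the difference comes from memory. For a strong signal, $H^T(y-H\beta_k)$ is nearly proportional to the sum of all past sign vectors, whereas the LASSO optimality condition involves only the present one. A group of coordinates that keeps its sign builds up a term that takes a comparable time to cancel. Meanwhile it can hold the sign of another group fixed. After total shrinkage $t$, the remaining noise energy can be about $mt^{-2\alpha}$, while the squared bias is about $t^2$. The two balance at $m^{1/(1+\alpha)}$.

These are worst-case results, and they do not contradict the simulations with random matrices in [3]. Theorem 2 uses very strong signals. Theorem 1 uses a variance that depends on $\|\beta^*\|_1$ and gives no rate in $d$. We do not have a closed form for $\alpha$.

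## 3. CONCLUSIONS

Properly tuned ABCS is a stable sparse estimator, but in the worst case it is polynomially less accurate than the Dantzig selector. Its error exponent is that of the slowest spiral in Definition 1, and it exceeds 0.295 however small the fixed positive coherence is.

# Appendix

## A. PROOF OF THEOREM 1

### A.1. Reductions

Put $B=\|\beta^*\|_1$ and $a=1/\vartheta-1$. Let $\kappa=(1+\mu)/(1-\mu)$ in case (i) and $\kappa=1$ in case (ii), so that $0<a<\alpha(\kappa)$. The iterates are positively homogeneous in $y$, so we take $\lambda=1$. Then $T\ge1$ and $E^2=sT^{2+2a}$.

For every vector $h$ and every index set $I$ of size at most $s$,

$$\|h_I\|\le\rho\,s^{-1/2}\|h_{I^c}\|_1+2\|Hh\| .$$

In case (i) this holds with $\rho=\mu$, by pairing $Hh$ with a column. For small $\delta_{2s}$ it holds with $\rho=2\delta_{2s}$ [12, Theorem 6.13 and its proof].

Write $F=\|\beta^*+h\|_1-B$. Taking for $I$ first the support of $\beta^*$, and then the $s$ largest entries of $h$, gives

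$$\|h\|_1\le\frac{1+\rho}{1-\rho}F+\frac{4\sqrt s}{1-\rho}\|Hh\|,\qquad \|h\|\le\frac{2\|h\|_1}{\sqrt s}+2\|Hh\|. \tag{5}$$

Append the rows $p^{-1/2}I$ to $H$, zeros to $y$, and $-p^{-1/2}\beta^*$ to $\zeta$. This preserves (5) and makes $A=H^TH$. For large $p$ we still have $\|\zeta\|\le E$ and $\|z\|_\infty\le1$, where $z=H^T\zeta$.

### A.2. The Limit Path

Assign the time $t=k\eta B=kT/d$ to step $k$. The linear interpolants of $M_k$ are uniformly Lipschitz. Thus every sequence $d\to\infty$ has a subsequence along which they converge uniformly to some $M(t)$. The iterates then converge to $\beta(t)=(A+M(t))^{-1}H^Ty$.

Sum the identity $\beta_k^T(M_{k+1}-M_k)\beta_k=\eta\|\beta_k\|_1^2$ over time intervals and pass to the limit. Almost everywhere,

$$\dot M\succeq0,\qquad|\dot M_{ij}|\le1/B,\qquad\beta^T\dot M\beta=\|\beta\|_1^2/B. \tag{6}$$

Consequently $\dot M\beta=(\|\beta\|_1/B)g$ for a subgradient $g$ of the $l_1$ norm at $\beta$, and $\dot M_{ii}=1/B$ whenever $\beta_i\ne0$. Since $\dot\beta=-(A+M)^{-1}\dot M\beta$, we have $\frac{d}{dt}\|\beta\|_1=\langle g,\dot\beta\rangle\le0$.

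Define

$$h=\beta-\beta^*,\quad u=Hh,\quad F=\|\beta\|_1-B,\quad q=M\beta^*,\quad D=h^T(A+M)h .$$

Then $F$ is nonincreasing, $\|\dot q\|_\infty\le1$ and $(A+M)h=z-q$. Also $u(0)$ is an orthogonal projection of $\zeta$. Therefore

$$\|u\|^2\le D\le(1+t)\|h\|_1,\qquad D(0)\le E^2. \tag{7}$$

Differentiating $D$ gives the usual energy identity of recursive least squares, and (6) bounds it:

$$\dot D=\beta^{*T}\dot M\beta^*-\beta^T\dot M\beta\le-2F-F^2/B. \tag{8}$$

By (5) and (7), a bound $F(T)\le CsT$ implies $\|h(T)\|_1\le C'sT$, and then (3). Suppose that no such bound holds. Then there is a sequence of instances with $F(T)/(sT)\to\infty$, and with $\rho\to0$ in case (ii). From it we construct an admissible number below $\alpha(\kappa)$.

### A.3. Estimates Along the Sequence

On $[0,T]$ we have $\|h\|_1\ge F\ge F(T)\gg sT$. So (7) gives $\sqrt s\|u\|=o(\|h\|_1)$, and (5) gives, uniformly,

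$$0<F\le\|h\|_1\le(\kappa+o(1))F. \tag{9}$$

By (8), $D$ decreases and

$$tF(t)\le D(t/2). \tag{10}$$

In particular $D(T/2)\gg sT^2=E^2T^{-2a}$, which forces $T\to\infty$.

On $[0,1]$, (7)–(9) yield $\dot D\le-D^2/(CB)$, so $D(1)\le CB$. Hence $\|h(\tau)\|_1\le CB/\tau$ for $2\le\tau\le T$. For $\tau,t\in[2,T]$, both $h(\tau)^TM(\tau)h(t)$ and $\langle z,h(t)\rangle$ are therefore $\mathcal O(F(t))$. It follows that

$$\langle u(\tau),u(t)\rangle=-\langle q(\tau),h(t)\rangle+\mathcal O(F(t)),\qquad\|u(t)\|^2=D(t)+\mathcal O(F(t)). \tag{11}$$

By (9), $|\langle\dot q(\tau),h(t)\rangle|\le(\kappa+o(1))F(t)$. In case (i) one side of this bound improves. Once $\tau$ exceeds a constant, $\|h(\tau)\|_1<B$, so the signal coordinate of $\beta(\tau)$ is nonzero. Then $\langle\dot q(\tau),\beta^*\rangle=B$, and $\langle\dot q(\tau),h(t)\rangle\le F(t)$. In both cases, for $\tau$ beyond a constant,

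$$-(\kappa+o(1))F(t)\le\langle\dot q(\tau),h(t)\rangle\le(1+o(1))F(t). \tag{12}$$

### A.4. Rescaling

Fix $a_1\in(a,\alpha(\kappa))$ and put $X=\log(T/2)$. Let $x_*\in[0,X)$ maximize

$$\log(D(e^x)/E^2)+2a_1x+\sqrt X\log(X-x).$$

The value at $X-1$ is at least $2(a_1-a)X-\mathcal O(1)$. The value at $x$ is at most $2a_1x+\sqrt X\log X$. Thus $x_*\to\infty$.

Since $D$ decreases, the derivative $2a_*=2a_1-\sqrt X/(X-x_*)$ of the last two terms is nonnegative. Hence $X-x_*\ge\sqrt X/(2a_1)$, and their second derivative tends to zero within any fixed distance of $x_*$.

Pass to a subsequence with $a_*\to a'\in[0,a_1]$, and set $t_*=e^{x_*}$. Locally uniformly in $r>0$,

$$D(rt_*)\le(1+o(1))\,r^{-2a'}D(t_*).$$

The functions $t_*F(rt_*)/D(t_*)$ are monotone, and locally bounded by (10). A subsequence converges pointwise to a function $f(r)\ge0$.

Now consider the symmetric kernels $\langle u(rt_*),u(r't_*)\rangle/D(t_*)$. In this normalization the errors in (11) are $\mathcal O(1/t_*)$. By (12) the kernels are locally equi-Lipschitz up to $o(1)$, so a subsequence converges to a positive semidefinite kernel $K$. Put $k(r)=K(r,r)$. For $0<r_1<r_2$, (8), (9), (11) and (12) give

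$$-f(r)\le\frac{K(r_2,r)-K(r_1,r)}{r_2-r_1}\le\kappa f(r),\qquad|K(r_1,r)|\le\kappa r_1f(r), \tag{13}$$

$$k'\le-2f,\qquad k(1)=1,\qquad k(r)\le r^{-2a'}. \tag{14}$$

### A.5. Averaging over Scales

Choose a Hilbert-space curve $v$ with $\langle v(x),v(x')\rangle=e^{a'(x+x')}K(e^x,e^{x'})$. Then $\|v\|\le1$. Define

$$J_L=\int_{-L}^L\|v\|^2,\qquad I_L=\int_{e^{-L}}^{e^L}f(t)t^{2a'}dt,\qquad\psi_L(r)=\frac1{J_L}\int_{e^{-L}}^{e^L}K(rt,t)t^{2a'-1}dt .$$

By (13), $\psi_L(0+)=0$, $\psi_L(1)=1$ and $-I_L/J_L\le\psi_L'\le\kappa I_L/J_L$. Integrating (14) by parts gives $I_L\le a'J_L+\frac12\|v(-L)\|^2$.

Either $J_L\to\infty$ or $v$ is square integrable. In the latter case $v(x)\to0$ as $|x|\to\infty$, because $k$ is monotone. In both cases $\limsup I_L/J_L\le a'$. In both cases, too,

$$e^{a'x}\psi_L(e^x)=J_L^{-1}\int_{-L}^L\langle v(x'+x),v(x')\rangle\,dx'$$

differs by $o(1)$, for fixed $x$, from the normalized autocorrelation of $v1_{[-L,L]}$. That autocorrelation is even and positive definite.

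A locally uniform subsequential limit of $\psi_L$ therefore shows that $a'$ is $\kappa$-admissible. This contradicts $a'<\alpha(\kappa)$. *QED.*

## B. PROOF OF THEOREM 2

Put $\kappa=(1+\mu)/(1-\mu)>1$, and fix $a>\alpha(\kappa)$ with $\vartheta<1/(1+a)$. We construct a polygonal spiral, let Gaussian noise set it in motion, and embed the result in a sensing matrix.

### B.1. A Polygonal Spiral

For any $a>0$ write $b=a+1$ and

$$S\phi(x)=S_a\phi(x)=e^{bx}\big(a\phi(x)+\phi'(x)\big).$$

An even $C^2$ function has $S\phi(0)=a\phi(0)$ and $(S\phi)'(0)=ab\phi(0)+\phi''(0)$. If it is also positive definite and $(S\phi)'(0)=0$, then $|\phi|\le\phi(0)$ and $|\phi'(x)|\le ab\phi(0)|x|$. Hence

$$|S\phi(x)|\le S\phi(0)(1+b|x|)e^{-b|x|}\qquad(x\le0). \tag{15}$$

For the function $\phi$ of Definition 1, evenness and $\psi'\ge-a$ give

$$e^{ax}(b-ae^x)\le\phi(x)\le e^{-ax}(b-ae^{-x})\qquad(x\ge0).$$

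Both sides equal $1-abx^2/2+\mathcal O(x^3)$. So $\phi$ is the characteristic function of a symmetric variable of variance $ab$. In particular $\phi\in C^2$ and $(S\phi)'(0)=0$. Moreover,

$$S\phi(x)=-\psi'(e^{-x})\in[-\kappa a,a],\qquad|\phi(x)|\le\kappa ae^{-b|x|}. \tag{16}$$

**Lemma 1** *There are $\Delta,c>0$ and linearly independent vectors $u_0,u_1,\dots$ in a real Hilbert space $\mathcal E$ with the following properties. Put*

$$t_j=e^{j\Delta},\qquad v_j=c\,t_j^{2a+1}u_j,\qquad g_i=\frac{u_i-u_{i+1}}{t_{i+1}-t_i}.$$

*Then $\|u_j\|=t_j^{-a}$, $\sup_j|\langle v_0,v_j\rangle|<\infty$, and*

$$-\kappa\le\langle g_i,v_j\rangle\le1,\qquad\langle g_i,v_i\rangle=\langle g_i,v_{i+1}\rangle=1. \tag{17}$$

*There is also $v^*\in\mathcal E$ with $\langle v^*,v_0\rangle=1$ and $\langle v^*,v_j\rangle=0$ for $j\ge1$.*

**Proof** *Step 1: strict inequalities.* Take an admissible $a_0<a$ with function $\phi_0$, and put $\epsilon=a-a_0$. Define

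$$\phi_1=e^{-\epsilon|x|}\phi_0-\frac\epsilon be^{-b|x|},\qquad\chi=\frac13e^{-a|x|}\Big[1-\frac abe^{-|x|}-(1-e^{-|x|})^3\Big].$$

Both functions are even and have zero right derivative at $0$, so they are $C^2$. Both are $\mathcal O(e^{-b|x|})$. If $\Xi$ has characteristic function $\phi_0$, Jensen's inequality gives

$$\frac{\hat\phi_1(\xi)}{2\epsilon}=\mathbb E\frac1{\epsilon^2+(\xi-\Xi)^2}-\frac1{b^2+\xi^2}\ge\frac1{\epsilon^2+a_0(a_0+1)+\xi^2}-\frac1{b^2+\xi^2}\ge\frac{c'}{(1+\xi^2)^2}$$

for some $c'>0$. The function $\chi$ is a combination of exponentials with $\chi'(0)=0$, so $\hat\chi=\mathcal O((1+\xi^2)^{-2})$. Thus $\phi_2=\phi_1+\epsilon'\chi$ has a positive Fourier transform for small $\epsilon'\in(0,\epsilon/b)$. For $x\ge0$,

$$S\phi_2(x)=S_{a_0}\phi_0(x)+\frac\epsilon b+\epsilon'\Big[\frac a{3b}-(1-e^{-x})^2\Big].$$

Hence $(S\phi_2)'(0)=0$. Using (15) for $x\le0$, we find that $S\phi_2$ is bounded and

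$$\inf_{\mathbb R}S\phi_2>-\kappa S\phi_2(0),\qquad S\phi_2(0)-S\phi_2(x)\ge\epsilon'(1-e^{-x})^2\quad(x\ge0). \tag{18}$$

*Step 2: smoothing.* Choose positive multiples $\Gamma_\pm$ of a narrow and a wide centered Gaussian with $(S\Gamma_\pm)'(0)=\mp1$. Set $\Gamma_\nu=|\nu|\Gamma_{\operatorname{sign}\nu}$ and $\Gamma_0=0$, so that $(S\Gamma_\nu)'(0)=-\nu$.

Let $\phi^\delta(x)=\mathbb E\phi_2(x-\delta Z)$ with $Z$ standard normal. The difference $r=\phi_2-\phi^\delta$ is positive definite. The numbers $r_0=r(0)$ and $r_2=-r''(0)$ tend to zero with $\delta$. Put $\nu=r_2-abr_0$ and $\phi_3=\phi^\delta+\Gamma_\nu$, so that $(S\phi_3)'(0)=0$.

On $[0,1]$ we have $r(x)\ge r_0-r_2x^2/2$ and $r'(x)\ge-r_2x$. Therefore

$$Sr(0)-Sr(x)\le\nu x+C(r_0+r_2)x^2 .$$

The linear term is cancelled by $\Gamma_\nu$, which leaves

$$S\phi_3(0)-S\phi_3(x)\ge\epsilon'(1-e^{-x})^2-C(r_0+r_2)x^2\qquad(0\le x\le1).$$

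Also $S\phi^\delta(x)=\mathbb E[e^{b\delta Z}S\phi_2(x-\delta Z)]$. For small $\delta$ this preserves the strict lower bound in (18), and a strict gap below $S\phi_3(0)$ on $[1,\infty)$.

Together with (15), these facts show that $S\phi_3$ is smooth and bounded, with infimum above $-\kappa S\phi_3(0)$. It has a nondegenerate maximum at $0$, and a strictly smaller supremum outside any neighborhood of $0$.

*Step 3: sampling.* Let $\phi=\phi_3+\Gamma_{\nu'}$. Let $\bar S_k$ be the average of $S\phi$ over $[k\Delta,(k+1)\Delta]$ with weight $e^{-x}$. Uniformly for $|\nu'|\le1$,

$$\bar S_0-\bar S_{-1}=\Delta(-\nu'+\mathcal O(\Delta)).$$

By continuity, some $\nu'=\mathcal O(\Delta)$ gives $\bar S_0=\bar S_{-1}$.

For small $\Delta$, $S\phi$ is concave on a fixed neighborhood of $0$. The averages inside it form a concave sequence, whose maximum is therefore $\bar S_0$. The strict gaps of Step 2 control the other averages. Thus $-\kappa\bar S_0\le\bar S_k\le\bar S_0$ for all $k$.

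Normalize $\phi(0)=1$. Let $\mathcal E$ be $L^2(\hat\phi\,d\xi/2\pi)$, regarded as a real space, and put $u_j=t_j^{-a}e^{\mathrm ij\Delta\xi}$. Then $\langle u_i,u_j\rangle=(t_it_j)^{-a}\phi(\log(t_j/t_i))$. Since

$$-\partial_\tau\big[(\tau t)^{-a}\phi(\log(t/\tau))\big]=t^{-2a-1}S\phi(\log(t/\tau)),$$

we get $\langle g_i,u_j\rangle=t_j^{-2a-1}\bar S_{j-i-1}$. This is (17) with $c=1/\bar S_0$.

The bound $\phi=\mathcal O(e^{-b|x|})$ makes $\langle v_0,v_j\rangle$ bounded. Finally, $\hat\phi$ is continuous and positive. So multiples of $e^{\mathrm ij\Delta\xi}1_{|\xi|\le\pi/\Delta}/\hat\phi$ form a biorthogonal system, which gives independence and $v^*$. *QED.*

### B.2. Starting the Spiral from Gaussian Noise

Let $\varrho(x)=\max(x,-\kappa x)$ and $\mathcal H=L^2(0,1)\oplus\mathcal E\oplus\mathbb Re'$, where $\|e'\|=1$. Given vectors $w_j\in\mathcal H$, consider a locally Lipschitz curve

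$$U(t)=x(t)+\sum_jc_j(t)w_j,$$

where $x(t)\in L^2(0,1)$ and the sum is finite. Call it a *flow* if $G=-\dot U$ satisfies two conditions for almost every $t$:

- the $L^2$ component of $G$ lies pointwise in $\partial\varrho(x(t))$;
- $\langle G,w_j\rangle\in\partial\varrho(c_j(t))$ for every $j$.

Monotonicity of $\partial\varrho$ shows that the distance between two flows is nonincreasing.

**Lemma 2** *There are vectors $w_{-1},w_0,w_1,\dots$, linearly independent modulo $L^2(0,1)$ and with constant $L^2$ components, and a flow $U$ with the following properties. It starts at the standard normal quantile function $\xi$, and $\|U(t)\|\asymp(1+t)^{-a}$. Up to any time $T\ge2$ it uses $\mathcal O(\log T)$ of the $w_j$, whose norms sum to $\mathcal O(T^{a+1})$.*

**Proof** Fix $P>\max(\|v^*\|^2,\langle g_0,v^*\rangle)$, and note that $\|v_0\|^2>1/P$. We will choose $\varsigma>0$ small and then $\epsilon>0$ small. Set

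$$\gamma=\frac{2(1+\epsilon P(1+\varsigma))}{\kappa-1},\qquad w_{-1}=-\gamma\mathbf 1+v^*+\sqrt{P-\|v^*\|^2}\,e',\qquad w_j=v_j/\epsilon\quad(j\ge0).$$

Let $\omega=-\gamma c_{-1}$. Take the $L^2$ component $x+\omega$ of $U$ to be the median of $\xi-t$, $\omega$ and $\xi+\kappa t$. The pointwise flow condition then holds whenever $|\dot\omega|\le1$. The mean of this component is

$$\Psi(t,\omega)=\omega+\Lambda(t+\omega)-\Lambda(\kappa t-\omega),$$

where

$$\Lambda(r)=\mathbb E(Z-r)_+=\frac{1+r^2/2}{\sqrt{2\pi}}-\frac r2+\mathcal O(r^4).$$

In the first two phases, put $t=\epsilon\tau$, $c_{-1}=\epsilon^2X(\tau)$, $c_0=\epsilon^3Y(\tau)$ and $c_j=0$ for $j\ge1$. Impose $\langle U,w_{-1}\rangle=-t$, which gives the flow condition for $w_{-1}$ while $X\ge0$. Expanding $\Psi$, this equation reads

$$X+Y/P=(1+\varsigma)\tau-k\tau^2+\epsilon R(\tau,X,\epsilon),\qquad k=\frac{\kappa+1}{P\sqrt{2\pi}}, \tag{19}$$

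with $R$ smooth. The remaining pairings are

$$\langle G,w_0\rangle=-X'-\|v_0\|^2Y',\qquad\langle G,w_j\rangle=-Y'\langle v_0,v_j\rangle\quad(j\ge1). \tag{20}$$

We first solve these rescaled equations at $\epsilon=0$.

*Phase 1.* Keep $Y=0$. Then $X'$ decreases from $1+\varsigma<\kappa$ to $-1$, which it reaches at $\tau_1=(2+\varsigma)/(2k)$. At that time $X=\varsigma\tau_1/2>0$.

*Phase 2.* Impose also $X+\|v_0\|^2Y=X(\tau_1)-(\tau-\tau_1)$, so that $\langle G,w_0\rangle=1$. Then

$$Y'=\frac{2k(\tau-\tau_1)}{\|v_0\|^2-1/P}\ge0,\qquad X'\le-1.$$

So $X$ reaches zero at a time $\tau_2\in(\tau_1,\tau_1+\varsigma\tau_1/2]$, with $Y(\tau_2)>0$. Throughout, $Y'=\mathcal O(\varsigma)$. Fix $\varsigma$ so small that the last pairings in (20) have modulus below $1/2$.

For small $\epsilon>0$, the implicit function theorem gives $C^2$-close solutions in both phases. The switching conditions $X'=-1$ and $X=0$ are transversal, so they persist. At the first switch, $(X',Y')=(-1,0)$ solves the differentiated equations of Phase 2, which are nonsingular. Hence $Y=Y'=0$ there, and $Y''>0$ keeps $Y$ positive. Also $\dot\omega=\mathcal O(\epsilon)$. All flow conditions thus hold up to $t_*=\epsilon\tau_2$.

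*Phase 3.* Set $c_{-1}=0$. The $\mathcal E$ component at $t_*$ is $\epsilon\ell u_0$ for some $\ell>0$. Continue it as $\epsilon\ell\,u(1+(t-t_*)/\ell)$, where $u$ interpolates the values $u(t_j)=u_j$ linearly. By (17), the flow conditions hold for every $j\ge0$. It remains to check

$$\langle G,w_{-1}\rangle=\gamma\,\partial_t\Psi(t,0)+\epsilon\langle g_i,v^*\rangle\in[-\kappa,1]. \tag{21}$$

The last term lies in $[0,\epsilon P)$. For the first term,

$$\partial_t\Psi(t,0)=\int_1^\kappa J(rt)\,dr,\qquad J(r)=\Pr(Z>r)-\frac{re^{-r^2/2}}{\sqrt{2\pi}}.$$

Since $J>-1/4$, the lower bound in (21) holds. The function $J$ decreases on $[0,\sqrt2]$ and is negative afterwards. So for $t\ge t_*$ and small $\epsilon$,

$$\gamma\,\partial_t\Psi(t,0)\le\gamma\,\partial_t\Psi(t_*,0)=1+\epsilon P(1+\varsigma-2k\tau_2)+\mathcal O(\epsilon^2)\le1-\epsilon P .$$

This proves (21).

The $L^2$ component of $U$ decays faster than any power. The norm $\|U\|$ is nonincreasing, because $0$ is a flow. The remaining assertions follow from $\|u_j\|=t_j^{-a}$ and $\|w_j\|\asymp t_j^{a+1}$. *QED.*

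### B.3. The Sensing Matrix

Let $N=\lfloor m/2\rfloor$ and $T=c_1N^{1/(2a+2)}$. Retain the $\mathcal O(\log N)$ vectors $w_j$ used up to time $T$. For a small constant $c_1$ they satisfy $\sum_j\|w_j\|/\sqrt N\le\mu/4$.

Divide $(0,1)$ into $N$ equal intervals, and let $f_i$ be their indicators, normalized in $L^2$. Consider the dictionary $\{f_i\}\cup\{w_j/\sqrt N\}$.

By the flow of a finite, linearly independent dictionary we mean the gradient flow, on its span, of the sum of $\varrho$ over the coefficients. We use the standard facts [13, Theorems 3.1 and 3.2] that this flow exists, is unique and is nonexpansive. Since $0$ is a minimizer, it also satisfies

$$\|\dot u(t)\|\le\|u(t')\|/(t-t')\qquad(t>t'), \tag{22}$$

where $\dot u$ is the right derivative. If $u$ is a flow of the dictionary above, then $u/\sqrt N$ is a flow in the sense of Section B.2 for the retained vectors.

Fix an integer $L\ge1+4/\mu$. Replace each short vector $w=w_j/\sqrt N$ by the $L$ unit vectors $w+\sqrt{1-\|w\|^2}\,z_i$. Here the $z_i$ are the unit vertices of a centered regular simplex, placed in a new orthogonal copy of $\mathbb R^{L-1}$. Old flows remain flows, by splitting each coefficient equally.

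In orthonormal coordinates on its span, the new dictionary is an invertible matrix $V$ of order $N+\mathcal O(\log N)$. Its coherence is at most $\mu/2$, and $\|V\|=\mathcal O(1)$. Define

$$H_1=\begin{bmatrix}1&\mu\mathbf 1^T\\0&\sqrt{1-\mu^2}\,V\end{bmatrix},\qquad H=\operatorname{diag}(H_1,H_2),\qquad\beta^*=(B,0,\dots,0)^T .$$

The block $H_2$ fills the remaining $L'\sim m/2$ dimensions and serves to exclude large steps. Its columns are $\varepsilon e+\sqrt{1-\varepsilon^2}\,z_i$, where $e$ is a unit vector and the $L'$ unit vectors $z_i$ form a centered regular simplex in $e^\perp$. For small $\varepsilon>0$, the matrix $H$ is invertible, has unit columns and has coherence $\mu$.

Split vectors by blocks, as in $\zeta=(\zeta^0,\zeta',\zeta'')$. Let $u(t)$ be the flow of $V$ started at $\zeta'$, that is, the gradient flow of $f(u)=\sum_i\varrho((V^{-1}u)_i)$. Put

$$\bar h(t)=(\bar h^0,\bar h')=H_1^{-1}\big(\zeta^0-\sqrt\kappa\,t,\ u(t)\big).$$

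We claim that for a constant $c_2>0$, with probability tending to one,

$$\|\bar h(t)\|\ge2c_2T\qquad\text{for all }t\ge0. \tag{23}$$

Permuting the intervals fixes every $w_j$, so we may arrange the coordinates $\langle\zeta',f_i\rangle$ in increasing order. The squared distance between this part of $\zeta'$ and $\sqrt N\xi$ is then $NW_2^2$. Here $W_2$ is the Wasserstein distance between the empirical law of $N$ standard normal samples and the normal law. By [14, Corollary 6.14], $\mathbb E[NW_2^2]=\mathcal O(\log\log N)$.

The rest of $\zeta'$ has expected squared norm $\mathcal O(\log N)$. Applying nonexpansiveness twice, we get

$$\sup_{t\le T}\big\|u(t)-\sqrt N\,U(t)\big\|\le\log N$$

with probability tending to one. We may also assume $|\zeta^0|\le T/2$. Since $\sqrt N\,T^{-a}\asymp T$, both $\|u(T/2)\|$ and $\|u(T)\|$ are of order $T$.

For $t\le T$, (23) follows from $\|u(T)\|\le\|u(t)\|\le C\|\bar h'(t)\|$. For $t\ge T$, (22) gives $\|\dot u\|\le C$. By homogeneity of $f$,

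$$\|\bar h'\|_1\le Cf(u)=C\langle-\dot u,u\rangle\le C'\|\bar h'\|.$$

Hence $T/2\le|\bar h^0+\mu\mathbf 1^T\bar h'|\le C''\|\bar h\|$, and (23) is proved.

### B.4. From the Flow to the Recursion

Fix $m$. Fix a noise vector satisfying (23), $|\zeta^0|\le T/2$ and $1/m\le|\langle e,\zeta''\rangle|\le m$. This event has probability tending to one and does not depend on $\varepsilon$. We take $\varepsilon$ sufficiently small in terms of $m$ and $H_1$.

Write $h_k=\beta_k-\beta^*$. Suppose that along a sequence $B\to\infty$, some choices of $d$, $\sigma$ and $p\ge B^2$ give $\|h_d\|\le c_2T$. Asymptotic notation now refers to this sequence. From (1),

$$(A+M_k)h_k=H^T\zeta-M_k\beta^*-\beta^*/p. \tag{24}$$

The entries of the first row of $M_k$ are bounded in modulus by its diagonal entry $(M_k)_{00}$. The first coordinate of (24) at $k=d$ therefore gives $(M_d)_{00}=\mathcal O(1/B)$. Thus $M_k\beta^*$ is bounded uniformly in $k\le d$. So is $h_k$, because $A+M_k\succeq H^TH\succ0$.

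The first coordinate of every iterate is consequently positive. Hence $d\eta=\mathcal O(1/B)$ and $M_kh_k=o(1)$. With $\lambda=\eta B$, (24) becomes

$$H^T(Hh_k-\zeta)=-\lambda\sum_{l<k}\hat H_l^T+o(1), \tag{25}$$

uniformly in $k\le d$. Its first coordinate bounds $d\lambda$ by a number $t_{\max}$ that depends only on $m$ and $H_1$.

Add the last $L'$ coordinates of (25) at $k=d$. Since $H_2\mathbf 1=L'\varepsilon e$, this gives

$$L'\varepsilon\big(\varepsilon\mathbf 1^Th_d''-\langle e,\zeta''\rangle\big)=\lambda\cdot(\text{an integer})+o(1).$$

The left side has modulus between $\varepsilon/(2m)$ and $2m^2\varepsilon$. The integer is therefore eventually nonzero, and $\lambda\le3m^2\varepsilon$.

Next put

$$u'_k=\sqrt{1-\mu^2}\,Vh_k',\qquad G_k=V^{-T}\,\frac{\operatorname{sign}(h_k')-\mu\mathbf 1}{1-\mu}\in\partial f(u'_k).$$

The first two blocks of (25) read

$$(Hh_k)^0=\zeta^0-k\lambda+o(1),\qquad u'_k=\zeta'-\frac\lambda{\sqrt\kappa}\sum_{l<k}G_l+o(1).$$

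Let $\tilde u$ start at $\zeta'$ and move with velocity $-G_k$ during the $k$th time interval of length $\lambda/\sqrt\kappa$. Let $K_f$ be the Lipschitz constant of $f$, which does not depend on $\varepsilon$. On that interval $\|\tilde u-u'_k\|\le K_f\lambda+o(1)$, so monotonicity of $\partial f$ gives

$$\frac12\frac d{dt}\|\tilde u-u\|^2\le2K_f\big(K_f\lambda+o(1)\big). \tag{26}$$

Thus $\|u'_d-u(d\lambda/\sqrt\kappa)\|\le2K_f\sqrt{t_{\max}\lambda}+o(1)$. For small $\varepsilon$, the vector $(h_d^0,h_d')$ then lies within $c_2T/2$ of $\bar h(d\lambda/\sqrt\kappa)$. This contradicts (23).

So for each noise vector in our event and all sufficiently large $B$, every tuning gives $\|h_d\|>c_2T$. By Fatou's lemma, one deterministic $B=B(m)$ achieves this with probability tending to one. Since $T^2\asymp m^{1/(1+a)}$, (4) follows.

### B.5. Underdetermined Matrices

Replace $H_2$ by a matrix with $L'$ rows, unit columns and coherence at most $\mu$, with enough columns that $n=m^K$. A normalized random sign matrix has these properties with positive probability for large $m$.

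Fix $\zeta$ satisfying (23), and consider the limit paths of Section A.2 with $B^2\le p<\infty$. Constants may now depend on $H$ and $\zeta$, but not on $B$ or $p$.

The signal lies in the invertible block, so $h(0)$ is bounded. Since $F$ is nonincreasing and $\|Hh\|^2\le(C+t)\|h\|_1$, (5) gives $\|h(t)\|_1\le C(1+t)$. In particular, $M_{00}(t)=t/B$ for $t\le cB$, for some $c>0$.

Suppose that the final error is at most $c_2T$ along a sequence $B\to\infty$. As in Section B.4, the final value of $M_{00}$ is $\mathcal O(1/B)$. Since $M_{00}$ is nondecreasing, the final time is bounded. Then $Mh=o(1)$, and

$$\dot q=\dot M\beta-\dot Mh=g+o(1),$$

where $g$ is a subgradient of the $l_1$ norm at $\beta$. Hence (25) holds with $\int_0^tg$ in place of $\lambda\sum_{l<k}\hat H_l^T$. The comparison (26) applies with $\lambda=0$ and again contradicts (23). Fatou's lemma completes the proof. *QED.*

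## C. PROOF OF THEOREM 3

Increasing $\kappa$ relaxes (2), so $\theta$ is nondecreasing. Also (2) forces $a\ge1/\kappa$, so $\theta<1$.

### C.1. A Lower Bound on $\alpha$

Let $a$ be $\kappa$-admissible and put $\omega=\sqrt{a(a+1)}$. By Section B.1, $\phi(x)=\mathbb E\cos(\Xi x)$ with $\mathbb E\Xi^2=\omega^2$. The Cauchy–Schwarz inequality gives $|\phi'|\le\omega\sqrt{1-\phi^2}$. Hence $\phi(x)\ge\cos\omega x$ for $0\le\omega x\le\pi$, which is the classical Mandelstam–Tamm bound.

Compare this with (16) at $\omega x=\arctan q$, where $q=\sqrt{1+1/a}$. We obtain

$$\kappa\ge\frac{\exp(q\arctan q)}{\sqrt{a(2a+1)}}. \tag{27}$$

The right side decreases in $a$ and exceeds $1.007$ at $a=1.88$. Therefore $\theta(\mu)\le1/2.88<0.348$ for $\mu\le0.003$. For large $\kappa$, (27) gives $\alpha(\kappa)\ge c/\log^2\kappa$.

### C.2. Explicit Admissible Functions

For $k>0$ put

$$L=\frac{\pi-\arctan k}k,\qquad c=\frac{k^2L}{L+1},\qquad a=\frac c{1-c},\qquad b=a+1,$$

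and assume $c<1$. Let $W(r)$ equal $0$ for $r<0$, $\sin kr$ on $[0,L]$, and $\sin(kL)e^{L-r}$ for $r>L$.

The autocorrelation $Q(x)=\int W(r)W(r+x)\,dr$ is even, positive definite and $C^2$. Direct integration gives $Q(0)=(L+1)/2$ and $Q''(0)=-k^2L/2$. For $x\ge L$ it gives $Q(x)=\ell\,Q(0)e^{-x}$, where

$$\ell=\frac{k^2}{(1+k^2)(L+1)}\Big(1+\frac{2e^L}{\sqrt{1+k^2}}\Big).$$

The function $R=Q+Q'$ vanishes on $[L,\infty)$. On $[0,L]$ it equals

$$R(x)=\sqrt{1+k^2}\int_0^{L-x}\sin(kr)\sin\big(k(L-x-r)\big)\,dr .$$

Since $kL<\pi$, this is a convolution of log-concave functions, so it is log-concave. Its logarithmic derivative at $0$ is $-c$. Hence $R'+cR\le0$ on $[0,\infty)$.

Take $\phi(x)=Q(bx)/Q(0)$. For $x\ge0$,

$$(S\phi)'(x)=b^2e^{bx}(R'+cR)(bx)/Q(0)\le0,$$

with equality at $0$. So $S\phi$ decreases from $a$ to $-\ell$ on $[0,\infty)$. By (15), $|S\phi|\le a$ on $(-\infty,0]$. Therefore $\psi(r)=r^{-a}\phi(\log r)$ satisfies (2) whenever $\kappa\ge\max(1,\ell/a)$.

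For $k=1.002$ we have $a=2.382\ldots$ and $\ell=2.365\ldots$. Thus $\alpha(1)<2.383$ and $\theta(0)>0.295$.

As $k\to0$, $a\sim k^2$ and $\log(\ell/a)\sim\pi/k$. Hence $\alpha(\kappa)\le(\pi^2+o(1))/\log^2\kappa$. Together with Section C.1, this gives the order of $1-\theta(\mu)$ as $\mu\to1$. *QED.*

## D. REFERENCES

[1] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n", *Annals of Statistics*, vol. 35, pp. 2313–2351, 2007.

[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector", *Annals of Statistics*, vol. 37, pp. 1705–1732, 2009.

[3] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: Approximate Bayesian compressed sensing", Tech. Rep. RC24816, IBM, 2009.

[4] A. Carmi, P. Gurfil, and D. Kanevsky, "Methods for sparse signal recovery using Kalman filtering with embedded pseudo-measurement norms and quasi-norms", *IEEE Transactions on Signal Processing*, vol. 58, pp. 2405–2409, 2010.

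[5] D. Kanevsky, A. Carmi, L. Horesh, P. Gurfil, B. Ramabhadran, and T. N. Sainath, "Kalman filtering for compressed sensing", International Conference on Information Fusion, 2010.

[6] O. Loffeld et al., "Some new results on $l_1$-minimizing nullspace Kalman filtering for remote sensing applications", arXiv:1808.06538, 2018.

[7] N. Vaswani, "Analyzing least squares and Kalman filtered compressed sensing", arXiv:0903.5074, 2009.

[8] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals", arXiv:1901.06979, 2019.

[9] E. D. Livshitz and V. N. Temlyakov, "Two lower estimates in greedy approximation", *Constructive Approximation*, vol. 19, pp. 509–523, 2003.

[10] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit", arXiv:2307.07679, 2023.

[11] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach", *Mathematical Programming*, vol. 145, pp. 451–482, 2014.

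[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances", *Memoirs of the American Mathematical Society*, vol. 261, no. 1259, 2019.
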